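# HIGH-DIMENSIONAL SEMI-SUPERVISED LEARNING: A SHORT PROOF OF VALID INFERENCE FOR THE MEAN AND VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Zhang and Bradic (2019). The theorem says that their cross-fitted semi-supervised estimators of the mean and variance of a response are asymptotically normal, and that both asymptotic variances are consistently estimated. As in the original, the dimension is unrestricted, the linear model may be misspecified, and the fitted slope may converge arbitrarily slowly. We factor the error of the slope into a length and a direction. Every statistic in the theorem then becomes a combination of sample averages of polynomials in three scalar variables, with all the small quantities in the coefficients. One elementary lemma allows those quantities to be set to zero. The only limit theorem quoted is Lyapunov's.

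**Keywords:** Cross-fitting, Misspecification, Unlabeled data, Variance estimation.

## 1. INTRODUCTION

Responses are often expensive to measure while covariates are cheap. Unlabeled covariates can then sharpen inference about the response, provided that a useful regression can be fitted to the labeled sample. When covariates outnumber labels, such a fit converges slowly, and one must show that its error does not distort the resulting confidence intervals.

Theorem 1 of Zhang and Bradic (2019) does this for the mean and the variance of the response. It makes four assertions: two central limit theorems and the consistency of two variance estimators. Most of the work in its proof comes from nested plug-in estimates. The standard error for the variance, for example, involves fourth powers of residuals, and these contain an estimated slope and estimated means of both the covariates and the response.

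This paper removes all the plug-in errors by a single argument. The *direction* of the slope error is independent of the data on which the fit is evaluated, so it defines one scalar covariate with bounded moments. Its *length* is a scalar that tends to zero, as are all the other plug-in errors. Scalars can be taken outside a sample average however they depend on the data. The proof thus reduces to arithmetic with polynomials.

**1.1. Related Work.** Zhang, Brown and Cai (2019) studied semi-supervised estimation of the mean by least squares. The high-dimensional estimators considered here, and their limit theory, are due to Zhang and Bradic (2019), whose estimator of the explained variance builds on Cai and Guo (2020). Theorem numbers cited from their work refer to that preprint unless stated otherwise. The journal version (Zhang and Bradic, 2022) modifies the estimators and is discussed in Section 4.

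Several later papers treat the cross-fitted mean with general predictors. Zrnic and Candès (2024) work under a stability condition. Lee and Kim (2026) use $L_2$ consistency and a conditional Chebyshev bound. Chernozhukov et al. (2026) cover linear functionals and their standard errors. Kim et al. (2024) study semi-supervised U-statistics, which include a differently constructed estimator of the variance. We know of no proof of all four assertions other than that of Zhang and Bradic.

Our ingredients have clear precedents. Cross-fitting goes back at least to Schick (1986). The second-moment calculation in Lemma 1(a) is the one behind the usual sample-splitting lemma (Chernozhukov et al., 2018; Kennedy et al., 2020). Zhang and Bradic themselves normalize the slope error when bounding conditional moments, and Kim and Ramdas (2024) remove dependence on dimension by projecting onto an independently estimated direction. The rules for $O_P$ and $o_P$ are those of Mann and Wald (1943). Expansion into monomials is the classical treatment of sample central moments (Cramér, 1946). Our contribution is to keep the normalized error as a variable throughout, so that this classical treatment proves the whole theorem.

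**1.2. Notation.** For a covariate $X\in\mathbb R^{p-1}$ with mean $\mu$ and nonsingular covariance $C$, put
$$Z=C^{-1/2}(X-\mu),\qquad \tilde X=(1,X^\top)^\top,\qquad \tilde V=\tilde X-\mathbb E\tilde X.$$
The vector $a_{-1}$ is $a$ without its first coordinate, and $\|\cdot\|_2$ is the Euclidean or operator norm. Limits are taken as $n\to\infty$. The dimension $p$, the unlabeled sample size $m$ and the law of the data may all depend on $n$.

**1.3. Organization.** Section 2 recalls the estimators. Section 3 states the theorem and compares our argument with earlier ones. Section 4 discusses its scope. Appendix A contains the complete proof.

## 2. ESTIMATION OF THE MEAN AND VARIANCE

We observe independent copies $(Y_i,X_i)$, $1\le i\le n$, of $(Y,X)$. Independently of these, we observe independent copies $X_i$ of $X$ for $i\in J=\{n+1,\dots,n+m\}$. We assume $n/m\to\tau\in[0,\infty)$. The targets are $\theta=\mathbb EY$ and $\sigma_Y^2=\operatorname{Var}Y$.

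Let $\beta^*$ minimize $\mathbb E(Y-\beta^\top\tilde X)^2$, and write
$$y=Y-\theta,\qquad g=\beta^{*\top}\tilde V,\qquad \varepsilon=Y-\beta^{*\top}\tilde X,\qquad b^2=\mathbb Eg^2,\qquad \sigma_\varepsilon^2=\mathbb E\varepsilon^2.$$
The normal equations $\mathbb E(\tilde X\varepsilon)=0$ give
$$y=g+\varepsilon,\qquad \mathbb E\varepsilon=\mathbb E(g\varepsilon)=0,\qquad \sigma_Y^2=b^2+\sigma_\varepsilon^2. \tag{1}$$

Fix $K$ and a partition of $\{1,\dots,n\}$ into folds $I_1,\dots,I_K$ of size $N=n/K$. Let $P_k$ denote the sample average over $I_k$ and $Q$ the sample average over $J$. Then $\bar P=K^{-1}\sum_kP_k$ is the average over the labeled sample. Let $\hat\beta^{(-k)}$ be computed from the labeled observations outside $I_k$.

Each estimator below is defined fold by fold. Dropping the superscript $(k)$ means averaging over $k$, as in $\hat\theta=K^{-1}\sum_k\hat\theta^{(k)}$.

**2.1. The mean.** Put $\hat\mu=Q\tilde X$, $\hat V_i=\tilde X_i-\hat\mu$ and $\hat C=Q(\hat V\hat V^\top)$. Suppressing the fold index, write $\hat g_i=\hat\beta^{(-k)\top}\hat V_i$. Then $Q\hat g=0$ and $Q\hat g^2=\hat\beta^{(-k)\top}\hat C\hat\beta^{(-k)}$. The estimator of the mean is
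$$\hat\theta^{(k)}=\hat\mu^\top\hat\beta^{(-k)}+P_k\big(Y-\tilde X^\top\hat\beta^{(-k)}\big)=P_kY+(Q-P_k)\hat g. \tag{2}$$

**2.2. The variance.** The estimator of the variance has the same form, with squares:
$$\begin{aligned}
\hat\sigma_Y^{2(k)}&=P_k(Y-\hat\theta)^2+P_k\big\{\hat\beta^{(-k)\top}(\hat C-\hat V\hat V^\top)\hat\beta^{(-k)}\big\}\\
&=P_k(Y-\hat\theta)^2+(Q-P_k)\hat g^2.
\end{aligned}\tag{3}$$

**2.3. Inference for the mean.** With $\hat\varepsilon_i=Y_i-\hat\theta-\hat g_i$, the unexplained and explained variances are estimated by
$$\hat\sigma_\varepsilon^{2(k)}=P_k\hat\varepsilon^2,\qquad \hat b^{2(k)}=Q\hat g^2+2P_k(\hat g\hat\varepsilon). \tag{4}$$

**2.4. Inference for the variance.** The corresponding components are $\hat\sigma_\nu^{2(k)}=P_k\nu^2$ and $\hat\sigma_\xi^{2(k)}=P_k\xi^2$, where
$$\nu_i=\hat\varepsilon_i^2+2\hat g_i\hat\varepsilon_i+Q\hat g^2-\hat\sigma_Y^2,\qquad \xi_i=\hat g_i^2-Q\hat g^2. \tag{5}$$

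## 3. ASYMPTOTIC THEORY

The index $q=1$ refers to the mean and $q=2$ to the variance. The conditions are those of Zhang and Bradic.

**Condition 1($q$).** There are constants $r>2q$ and $M<\infty$, not depending on $n$, such that
$$\|C\|_2\le M,\qquad \mathbb E|Y|^r\le M,\qquad \sup_{\|a\|_2=1}\mathbb E|a^\top Z|^r\le M.$$

**Condition 2.** For each $k$, $\|\hat\beta^{(-k)}-\beta^*\|_2=o_P(1)$.

**Theorem 1** (Zhang and Bradic). *Assume Condition 2, and put*
$$v_1=\sigma_\varepsilon^2+\tau b^2,\qquad v_2=\operatorname{Var}(\varepsilon^2+2g\varepsilon)+\tau\operatorname{Var}(g^2).$$

*(i) Under Condition 1(1), $\hat\sigma_\varepsilon^2+(n/m)\hat b^2=v_1+o_P(1)$. If also $\liminf v_1>0$, then*
$$\frac{\sqrt n(\hat\theta-\theta)}{\sqrt{v_1}}\xrightarrow{d}\mathcal N(0,1).$$

*(ii) Under Condition 1(2), $\hat\sigma_\nu^2+(n/m)\hat\sigma_\xi^2=v_2+o_P(1)$. If also $\liminf v_2>0$, then*
$$\frac{\sqrt n(\hat\sigma_Y^2-\sigma_Y^2)}{\sqrt{v_2}}\xrightarrow{d}\mathcal N(0,1).$$

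The original Theorem 1 summarizes that paper's Theorems 2–5. Its displays omit the square roots and the lower bounds on $v_q$. We follow its Theorems 3 and 5, which have the correct scaling and assume these lower bounds.

Nondegeneracy cannot simply be dropped. Let $X$ be standard Gaussian with first coordinate $X^{(1)}$, and let $Y=X^{(1)}+e/n$ for an independent $e\sim\mathcal N(0,1)$. Take $m=n^2$ and $\hat\beta^{(-k)}=\beta^*$. Then $v_1=n^{-2}$, and the statistic in (i) has law $\mathcal N(0,n+1)$.

We deduce Theorem 1 from the expansions in Section 3.2 and the consistency statements in Section 3.3. Both are proved from Lemma 1 of the appendix.

**3.1. Theoretical background.** The standard analysis of cross-fitting conditions on the training sample, bounds a conditional moment, and converts that bound into an unconditional statement; see Lemma 6.1 of Chernozhukov et al. (2018). Standard errors are treated similarly, through the mean squared error of the estimated scores; a recent example is Chernozhukov and Shi (2026). For the normality of $\hat\theta$ alone this argument is already short, and we save only the conversion step.

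The main saving is in the other three assertions, where the conditional argument does not apply directly. The function $\hat g^2$ is averaged over the sample that produced $\hat\mu$, while $\hat\varepsilon$ and $\nu$ are evaluated on observations that entered $\hat\theta$ and $\hat\sigma_Y^2$. Each of these dependences must first be split off as a remainder, and the resulting cross terms must be bounded. The original proof does this separately for $\hat\sigma_Y^2$, $\hat\sigma_\varepsilon^2$, $\hat b^2$ and $\hat\sigma_\xi^2$, and treats $\hat\sigma_\nu^2$ by analogy. It uses two conditioning lemmas and a law of large numbers for fitted functions.

Here those remainders are never written down, because Lemma 1 allows coefficients that depend on the data arbitrarily. No conditional convergence statement is needed, and the law of large numbers is applied only to nonrandom functions.

**3.2. $\sqrt n$ expansions.** Define
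$$A_1=\varepsilon,\qquad B_1=g,\qquad A_2=\varepsilon^2+2g\varepsilon-\sigma_\varepsilon^2,\qquad B_2=g^2-b^2.$$
By (1) these variables are centered, and $v_q=\mathbb EA_q^2+\tau\mathbb EB_q^2$.

**Theorem 2.** *Under Conditions 1(1) and 2,*
$$\hat\theta-\theta=\bar PA_1+QB_1+o_P(n^{-1/2}).$$
*Under Conditions 1(2) and 2,*
$$\hat\sigma_Y^2-\sigma_Y^2=\bar PA_2+QB_2+o_P(n^{-1/2}).$$

**3.3. Estimation of the asymptotic variances.** Each component is consistent separately.

**Theorem 3.** *Under Conditions 1(1) and 2,*
$$\hat\sigma_\varepsilon^2=\mathbb EA_1^2+o_P(1),\qquad \hat b^2=\mathbb EB_1^2+o_P(1).$$
*Under Conditions 1(2) and 2,*
$$\hat\sigma_\nu^2=\mathbb EA_2^2+o_P(1),\qquad \hat\sigma_\xi^2=\mathbb EB_2^2+o_P(1).$$

## 4. DISCUSSION

The bound on $\|C\|_2$ and Condition 2 are used only to obtain
$$\|C^{1/2}(\hat\beta^{(-k)}-\beta^*)_{-1}\|_2=o_P(1).$$
Consistency in this prediction norm can therefore replace both, and the fitted intercept may be arbitrary.

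The proof also applies to the modified estimators of Zhang and Bradic (2022). There $J$ is split into equal blocks $I_k'$, and in fold $k$ the average $Q$ is taken over $I_k\cup I_k'$. Put $\pi=n/(n+m)$. The factor $1/m+1/N$ in (9) becomes $(1-\pi)/N$, and elsewhere the size $m$ of the average becomes $(n+m)/K$. With these changes the proof of Theorem 2 gives the same expansions, with $Q$ now the average over all $n+m$ units. The two averages overlap, so
$$n\operatorname{Var}(\bar PA_q+QB_q)=\mathbb EA_q^2+\pi\mathbb EB_q^2+2\pi\mathbb E(A_qB_q).$$

The last term vanishes for $q=1$ but need not vanish for $q=2$. With $X$ and $e$ as above and $Y=X^{(1)}(1+e)$, one has $\mathbb E(A_2B_2)=2$. This term does not appear in Theorem 4 of the revised arXiv text, and it is needed in general when $\pi\not\to0$. Theorem 1 above is unaffected, because its two averages use disjoint samples.

## APPENDIX A. PROOFS OF THE MAIN RESULTS

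Assume Conditions 1($q$) and 2, and put $s=r/(2q)>1$. Note that Condition 1(2) implies Condition 1(1). Give the unlabeled units unobserved responses, so that all $n+m$ pairs are i.i.d.

Since $K$ is fixed, we may bound errors in one fold $k$ at a time. Write
$$C^{1/2}(\hat\beta^{(-k)}-\beta^*)_{-1}=\rho u,\qquad \rho\ge0,\quad \|u\|_2=1,$$
taking $u$ to be a fixed unit vector when $\rho=0$. Then $\rho=o_P(1)$. For $i\in I_k\cup J$, put $w_i=u^\top Z_i$. As $\hat V_i=\tilde V_i-Q\tilde V$,
$$\hat g_i=g_i+\rho w_i-(Qg+\rho Qw). \tag{6}$$

The direction $u$ is independent of the observations in $I_k\cup J$. Hence, given $u$, the triples $(y_i,g_i,w_i)$ are i.i.d. and centered. Also $g=b\,a^\top Z$ for a nonrandom unit vector $a$, and $b^2\le\mathbb EY^2$. Condition 1($q$) therefore gives
$$\mathbb ER^r=O(1),\qquad\text{where } R=1+|y|+|g|+|w|. \tag{7}$$

By a *polynomial* we mean a formal polynomial in $y,g,w$ of bounded degree with $O_P(1)$ coefficients. The coefficients are the same for every $i$, but may depend on all the data in any way. Write $F\equiv G$ if every coefficient of $F-G$ is $o_P(1)$. Such congruences can be added. They can also be multiplied, because
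$$F_1F_2-G_1G_2=(F_1-G_1)F_2+G_1(F_2-G_2).$$
Since $\mathbb E(Qg)^2=b^2/m$ and $\mathbb E(Qw)^2=1/m$ tend to zero, (6) says that
$$\hat g\equiv g. \tag{8}$$

**Lemma 1.** *Let $F\equiv G$.*

*(a) If both have degree at most $q$, then $(Q-P_k)F=(Q-P_k)G+o_P(n^{-1/2})$.*

*(b) If both have degree at most $2q$, and $G$ is a polynomial in $y,g$ alone with nonrandom coefficients, then $P_kF$ and $QF$ both equal $\mathbb EG+o_P(1)$.*

*Proof of Lemma 1.* The difference $F-G$ is a linear combination of a bounded number of monomials $h$, with $o_P(1)$ coefficients. Each monomial satisfies $|h|\le R^{\deg h}$.

(a) Given $u$, the variable $(Q-P_k)h$ is a difference of two independent averages with the same mean. Thus
$$\mathbb E\{(Q-P_k)h\}^2=\Big(\frac1m+\frac1N\Big)\mathbb E\operatorname{Var}(h\mid u)\le\Big(\frac1m+\frac1N\Big)\mathbb ER^{2q}=O(n^{-1}). \tag{9}$$
So $(Q-P_k)h=O_P(n^{-1/2})$, and (a) follows by linearity.

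(b) Here $\mathbb E|P_kh|\le\mathbb ER^{2q}=O(1)$, so $P_kF=P_kG+o_P(1)$ by linearity. The summands of $P_kG$ are i.i.d., and $\mathbb E|G|^s=O(1)$ by (7). Split $G$ according to whether $|G|\le L$. Bounding the first part by its variance and the second by its first absolute moment gives
$$\mathbb E|P_kG-\mathbb EG|\le LN^{-1/2}+2L^{1-s}\,\mathbb E|G|^s.$$
This tends to zero for $L=N^{1/4}$. The same argument applies to $Q$, with $m$ in place of $N$. ∎

*Proof of Theorem 1.* We use Theorems 2 and 3, proved next. By (1) and (7), $\mathbb E|A_q|^{2s}$ and $\mathbb E|B_q|^{2s}$ are bounded. In particular,
$$\mathbb EA_q^2+(n/m)\mathbb EB_q^2=v_q+o(1). \tag{10}$$
Theorem 3 now gives both consistency assertions.

Next, $\sqrt n(\bar PA_q+QB_q)$ is a sum of $n+m$ independent centered variables, with total variance (10). Their absolute moments of order $2s>2$ add up to
$$n^{1-s}\big\{\mathbb E|A_q|^{2s}+(n/m)^{2s-1}\mathbb E|B_q|^{2s}\big\}\to0.$$
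By Lyapunov's theorem (Billingsley, 1995, Theorem 27.3), a standardized sum of independent centered variables tends to $\mathcal N(0,1)$ if its variance before standardization is bounded away from zero and, for some fixed order above two, the sum of the absolute moments tends to zero. This applies when $\liminf v_q>0$. Together with (10) and Theorem 2, it gives both normal limits. ∎

*Proof of Theorem 2.* Apply Lemma 1(a) and (8) to (2), and average over $k$:
$$t:=\hat\theta-\theta=\bar P(y-g)+Qg+o_P(n^{-1/2}).$$
This is the first expansion. By Chebyshev's inequality, $t$ and $P_ky$ are $O_P(n^{-1/2})$, so
$$P_k(Y-\hat\theta)^2=P_ky^2+t(t-2P_ky)=P_ky^2+O_P(n^{-1}).$$
When $q=2$, apply Lemma 1(a) and $\hat g^2\equiv g^2$ to (3), and average again:
$$\hat\sigma_Y^2=\bar P(y^2-g^2)+Qg^2+o_P(n^{-1/2}).$$
Since $y^2-g^2=\varepsilon^2+2g\varepsilon$, subtracting $\sigma_Y^2=\sigma_\varepsilon^2+b^2$ gives the second expansion. ∎

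*Proof of Theorem 3.* Since $t=o_P(1)$, we have $\hat\varepsilon=y-t-\hat g\equiv y-g=\varepsilon$. Multiplying congruences and applying Lemma 1(b),
$$P_k\hat\varepsilon^2=\sigma_\varepsilon^2+o_P(1),\qquad Q\hat g^2=b^2+o_P(1),\qquad P_k(\hat g\hat\varepsilon)=\mathbb E(g\varepsilon)+o_P(1)=o_P(1).$$
By (4), averaging over $k$ proves the first two claims.

When $q=2$, Theorem 2 and Chebyshev's inequality also give $\hat\sigma_Y^2=\sigma_Y^2+o_P(1)$. Substituting in (5),
$$\nu\equiv\varepsilon^2+2g\varepsilon+b^2-\sigma_Y^2=A_2,\qquad \xi\equiv g^2-b^2=B_2.$$
Hence $\nu^2\equiv A_2^2$ and $\xi^2\equiv B_2^2$, and all four polynomials have degree at most $4=2q$. Lemma 1(b) gives
$$P_k\nu^2=\mathbb EA_2^2+o_P(1),\qquad P_k\xi^2=\mathbb EB_2^2+o_P(1).$$
Averaging over $k$ proves the last two claims. ∎
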